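\documentclass[aps,pra,10pt,amsmath,twocolumn,floatfix,eqsecnum]{revtex4-1}
\usepackage{amsmath,amsfonts,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eff}{\delta_{\rm eff}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{A Short Proof of the Quantum Semiparametric Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The quantum semiparametric theory of Tsang, Albarelli, and Datta
  bounds the error of any locally unbiased measurement by the squared
  norm of a projected influence operator, identifies the projection
  when the state is arbitrary or obeys finitely many constraints, and
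  places the Holevo bound within a factor of two of the result. Here
  we give a short, self-contained proof of these statements for any
  dimension, any rank, any number of copies, and a vectoral parameter
  of interest. The proof works with Hilbert-Schmidt operators in place
  of observables. One application of the Riesz theorem turns an
  $N$-copy measurement into a one-copy influence, and straight lines
  through the square root of the state supply the submodels. The
  theory of unbounded square-summable operators, on which the original
  proof rests, is not needed.
\end{abstract}

\maketitle

\section{Introduction}

Quantum Cram\'er-Rao bounds \cite{helstrom,holevo} limit the precision
with which a property of a quantum state can be measured. Their usual
form requires the inverse of an information matrix, which is out of
reach when the state has very many unknown parameters. Tsang,
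Albarelli, and Datta \cite{tad} removed this obstacle by carrying
semiparametric statistics \cite{bickel} over to quantum systems. Their
main result is that the error is bounded by the squared norm of an
influence operator projected into a tangent space, and that this space
is as large as the known constraints allow. They also showed that the
Holevo bound exceeds their bound by at most a factor of two.

The projection is elementary, and later accounts have reduced it to a
remark about affine subspaces \cite{tsang21} or to the Riesz
representation of the differential of the parameter \cite{tsang26}.
The work lies in connecting the projection to measurements and in
finding the tangent space. For the first task, Ref.~\cite{tad} imports
Holevo's theory of square-summable operators and his results on the
possibly unbounded error operator of a measurement
\cite[Secs.~2.8, 6.2, and 6.6]{holevo}, and it treats $N$ copies by a
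separate comparison of tangent spaces. For the second, it uses an
exponential family together with a density theorem, and then another
family built from the hyperbolic tangent of an unbounded operator.

Here we do each task with one formula. Apart from basic facts about
traces and integrals, the only results quoted are the Riesz and
projection theorems for Hilbert spaces and, when there are
constraints, Brouwer's fixed-point theorem. The projection step is
unchanged, and we claim novelty only for the proof as a whole.

The ingredients have precedents. Square roots of densities are
standard in the classical theory \cite{bickel}, and their quantum
geometry, including the straight lines used below, is due to Uhlmann
\cite{uhlmann}. Matsumoto \cite{matsumoto} represented estimators by
vectors for pure-state models. The closest recent work is that of Zhou
\cite{zhou}, who expresses the Helstrom and Holevo bounds of regular
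finite-dimensional models through purifications. Her observation that
insensitivity to the environment forces self-adjointness is the
counterpart of the first substitution in the proof of our
Lemma~\ref{lem}. The reduction of the $N$-copy Holevo bound to one
copy is due to Hayashi and Matsumoto \cite{hm} in the parametric case,
and its classical ancestor is the H\'ajek projection \cite{hajek}. The
factor of two was found for parametric models by Carollo \emph{et al.}
\cite{carollo}; see also Ref.~\cite{dgg}.

\section{\label{sec_preview}Preview of the proof}

A typical result of Ref.~\cite{tad} concerns $N$ copies of an entirely
unknown state $\rho$. Any locally unbiased estimate of
$\beta=\trace\rho Y$ has a mean-square error
\begin{align}
\mathsf E &\ge \frac1N\trace\rho(Y-\beta)^2 .
\label{mean}
\end{align}
To prove this and its generalizations, we put $\psi=\sqrt\rho$ and
replace each observable $h$ by the Hilbert-Schmidt operator $h\psi$.
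This helps in two ways.
\begin{enumerate}
\item The first-order response of an estimator to a perturbation of
  $\psi$ is a bounded functional of the perturbation. The vector that
  represents it is an influence for one copy, however many copies are
  measured.
\item The operator $(\psi+v/2)(\psi+v/2)^\dagger$ is positive and
  trace-class for every Hilbert-Schmidt $v$. A submodel with a
  prescribed score can therefore be written down at once.
\end{enumerate}
Section~\ref{sec_setting} states the theorem.
Section~\ref{sec_bounds} uses the first observation to prove the
bounds, and Sec.~\ref{sec_tangent} uses the second to find the tangent
spaces. Those two sections contain the entire proof.
Section~\ref{sec_examples} recovers Eq.~(\ref{mean}) and other
explicit bounds, and the appendices discuss the regularity
assumptions.

\section{\label{sec_setting}Square-root picture of quantum estimation}

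\subsection{Hilbert spaces}

Let $\rho$ be the true density operator on a separable Hilbert space
$\mathcal H$, and let $\psi\equiv\sqrt\rho$. Let $\mathcal K$ be the
space of Hilbert-Schmidt operators on $\mathcal H$, with
\begin{align}
(u|v)&\equiv\trace u^\dagger v, &
\avg{u,v}&\equiv\real(u|v),
\end{align}
and $\norm u^2\equiv(u|u)$. For columns $u,v$ of elements of
$\mathcal K$, $\avg{u,v}$ is the matrix with entries $\avg{u_j,v_k}$.
Define the closed real subspaces
\begin{align}
\mathcal Y&\equiv\overline{\{h\psi: h=h^\dagger\text{ bounded}\}},
\\
\mathcal Z&\equiv\{u\in\mathcal Y:(\psi|u)=0\},
\end{align}
and the self-adjoint trace-class operator
\begin{align}
Ju&\equiv\tfrac12(u\psi+\psi u^\dagger),\quad u\in\mathcal K .
\end{align}
For bounded self-adjoint $h$ we have $\trace(Ju)h=\avg{u,h\psi}$, so
\begin{align}
Ju=0\iff\avg{u,v}=0\quad\forall v\in\mathcal Y .
\label{kernel}
\end{align}

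These are the objects of Ref.~\cite{tad} in a different notation. With
$h\circ g\equiv(hg+gh)/2$, we have
$\avg{h\psi,g\psi}=\trace\rho(h\circ g)$,
$(\psi|h\psi)=\trace\rho h$, and $J(h\psi)=\rho\circ h$. An unbounded
observable $h$ with $\trace\rho h^2<\infty$ also gives
$h\psi\in\mathcal Y$, because truncating it to $[-n,n]$ leaves only
the tail of its second moment as the squared distance. Conversely,
every $u\in\mathcal Y$ vanishes on $\ker\psi$ and obeys
$\psi u=u^\dagger\psi$, so it comes from the symmetric operator
$\psi x\mapsto ux$. The proof never needs to pass back to such
operators.

\subsection{Submodels and influences}

A submodel of a family $\mathbf G\ni\rho$ of density operators is a
map $\theta\mapsto\sigma(\theta)\in\mathbf G$, defined near
$0\in\mathbb R^s$, such that
\begin{align}
\sigma(\theta)=\rho+J(\theta^\top S)+o(|\theta|)
\label{submodel}
\end{align}
in trace norm for some $S\in\mathcal Z^s$. The entries of $S$ are the
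scores, and they are unique by Eq.~(\ref{kernel}). Fix any set
$\mathcal F$ of submodels. The tangent space $\mathcal T$ is the
closed real span of their scores, $\mathcal T^\perp$ is its
orthocomplement in $\mathcal Z$, and $\Pi(\cdot|\mathcal T)$ is the
orthogonal projection, applied entry by entry to columns.

Let the parameter of interest $\beta\in\mathbb R^q$ have an
$s\times q$ matrix of derivatives $\partial\beta$ at $\theta=0$ in
each submodel. The set of influences is
\begin{align}
\mathcal D\equiv\{\delta\in\mathcal Z^q:
\avg{S,\delta}=\partial\beta\text{ throughout }\mathcal F\}.
\end{align}
Put $\Gamma_{jk}(\delta)\equiv(\delta_j|\delta_k)$, so that
$\real\Gamma(\delta)=\avg{\delta,\delta}$. For a real cost matrix
$W\ge0$, the generalized Helstrom bound and the Holevo bound are
\begin{align}
\tilde{\mathsf H}&\equiv\inf_{\delta\in\mathcal D}
\trace W\avg{\delta,\delta},
\\
\mathsf X&\equiv\inf_{\delta\in\mathcal D}
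\left[\trace W\avg{\delta,\delta}
+\norm{\sqrt W\imag\Gamma(\delta)\sqrt W}_1\right],
\label{X}
\end{align}
where $\norm{\cdot}_1$ is the trace norm and real and imaginary parts
of matrices are taken entry by entry.

\subsection{Measurements}

A measurement of $N$ copies consists of a positive operator-valued
measure $E$ on $\mathcal H^{\otimes N}$, with any outcome space, and
an $\mathbb R^q$-valued estimator $\check\beta$. The outcome has the
distribution $P(A)\equiv\trace E(A)\rho^{\otimes N}$. The measurement
is (locally) unbiased if, throughout $\mathcal F$,
\begin{align}
\int\check\beta\,dP&=\beta, &
\int\check\beta_k\trace dE\,\partial_j(\sigma^{\otimes N})
&=\partial_j\beta_k .
\label{unbiased}
\end{align}
Its error matrix, assumed finite, and its error are
\begin{align}
\Sigma&\equiv\int(\check\beta-\beta)(\check\beta-\beta)^\top dP, &
\mathsf E&\equiv\trace W\Sigma .
\end{align}

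\subsection{The theorem}

Let $\mathbf G_0$ be the family of all density operators on
$\mathcal H$, and let $\mathbf G_\gamma\ni\rho$ be the subfamily on
which an $\mathbb R^r$-valued functional $\gamma$ vanishes. We say
that $\gamma$ has the antiscores $R\in\mathcal Z^r$ if the chain rule
\begin{align}
\gamma[\sigma(\theta)]=\avg{R,\theta^\top S}+o(|\theta|)
\label{chain}
\end{align}
holds for the submodels of $\mathbf G_0$, with a left side that is
continuous near $0$ whenever $\sigma(\theta)$ is real-analytic.
Reference~\cite{tad} uses the chain rule explicitly and leaves the
continuity implicit. Appendix~\ref{app_cont} shows that the continuity
cannot simply be dropped.

\begin{theorem}[Tsang, Albarelli, and Datta \cite{tad}]
\label{thm}
In parts (a) and (b), let $\mathcal D$ be nonempty.
\begin{enumerate}
\item[(a)] The projection $\eff\equiv\Pi(\delta|\mathcal T)$ is the
  same for all $\delta\in\mathcal D$ and belongs to $\mathcal D$.
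  Every $\delta\in\mathcal D$ obeys
  $\avg{\delta,\delta}\ge\avg{\eff,\eff}$, with equality only for
  $\delta=\eff$. Hence
  \begin{align}
  \tilde{\mathsf H}=\trace W\avg{\eff,\eff}.
  \end{align}
\item[(b)] Every unbiased measurement of $N$ copies obeys
  $\mathsf E\ge\mathsf X/N$. Moreover,
  \begin{align}
  \tilde{\mathsf H}\le\mathsf X\le2\tilde{\mathsf H},
  \end{align}
  and $\mathsf X=\tilde{\mathsf H}$ if $q=1$.
\item[(c)] If $\mathcal F$ consists of all submodels of $\mathbf G_0$,
  then $\mathcal T=\mathcal Z$.
\item[(d)] If $\mathcal F$ consists of all submodels of
  $\mathbf G_\gamma$, and $\gamma$ has antiscores $R$ with an
  invertible $\avg{R,R}$, then $\mathcal T^\perp=\spn\{R\}$.
\end{enumerate}
\end{theorem}

In the numbering of Ref.~\cite{tad}, part (a) is Theorems~1, 3, and~7.
Part (b) is Theorems~8 and~9 and Corollary~4, together with the
$N$-copy error bounds of Corollaries~2 and~3. Parts (c) and (d) are
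Theorems~4 and~5. If $\mathcal D$ is empty, the next lemma shows that
no unbiased measurement with a finite $\Sigma$ exists.

\section{\label{sec_bounds}Error bounds}

\subsection{The influence of a measurement}

\begin{lemma}
\label{lem}
For every unbiased measurement of $N$ copies, there is a
$\delta\in\mathcal D$ with $\Gamma(\delta)\le N\Sigma$.
\end{lemma}

\begin{proof}
For $u\in\mathcal K$, define
\begin{align}
Lu&\equiv\sum_{n=1}^N
\psi^{\otimes(n-1)}\otimes u\otimes\psi^{\otimes(N-n)},
\label{L}
\\
\mu_u(A)&\equiv(Lu|E(A)\psi^{\otimes N}).
\end{align}
The complex measure $\mu_u$ is antilinear in $u$, and multiplying out
the tensor products gives
\begin{align}
\real\mu_u(A)=\trace E(A)\sum_{n=1}^N
\rho^{\otimes(n-1)}\otimes Ju\otimes\rho^{\otimes(N-n)} .
\label{remu}
\end{align}
Since $E(A)\ge0$, the Cauchy-Schwarz inequality gives
$|\mu_u(A)|^2\le P(A)Q(A)$, where $Q(A)\equiv(Lu|E(A)Lu)$ has the total
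mass $\norm{Lu}^2$. Summing over partitions and using Cauchy-Schwarz
again, we obtain
\begin{align}
\int|f|\,d|\mu_u|\le\norm{Lu}\left(\int|f|^2dP\right)^{1/2}
\label{CS}
\end{align}
for simple $f$, and hence for all measurable $f$ by monotone
convergence. As $\norm{Lu}\le N\norm u$, the Riesz theorem provides
$\delta_1,\dots,\delta_q\in\mathcal K$ such that
\begin{align}
(u|\delta_k)=\int(\check\beta_k-\beta_k)\,d\mu_u
\quad\forall u\in\mathcal K .
\label{riesz}
\end{align}
Four substitutions into Eq.~(\ref{riesz}) finish the proof.
\begin{enumerate}
\item Let $u$ be orthogonal to $\mathcal Y$ with respect to
  $\avg{\cdot,\cdot}$. Then $\real\mu_u=0$ by Eqs.~(\ref{kernel}) and
  (\ref{remu}), so $\avg{u,\delta_k}=0$. Thus
  $\delta_k\in\mathcal Y$.
\item Let $u=\psi$. Then $\mu_u=NP$, so $(\psi|\delta_k)=0$. Thus
  $\delta_k\in\mathcal Z$.
\item Let $u$ be a score $S_j$. By the product rule,
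  Eq.~(\ref{remu}) is the measure
  $\trace E(\cdot)\partial_j(\sigma^{\otimes N})$, whose total mass is
  zero. Equations~(\ref{unbiased}) give
  $\avg{S_j,\delta_k}=\partial_j\beta_k$. Thus $\delta\in\mathcal D$.
\item Let $u=z^\top\delta$ with $z\in\mathbb C^q$. As $(\psi|u)=0$,
  the terms in Eq.~(\ref{L}) are orthogonal and
  $\norm{Lu}=\sqrt N\norm u$. By Eq.~(\ref{CS}),
  \begin{align*}
  \norm u^2=\int z^\top(\check\beta-\beta)\,d\mu_u
  \le\norm u\sqrt{Nz^\dagger\Sigma z}.
  \end{align*}
  Thus $z^\dagger\Gamma(\delta)z=\norm u^2\le Nz^\dagger\Sigma z$.
  \qedhere
\end{enumerate}
\end{proof}

\subsection{Helstrom and Holevo bounds}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
This is the standard argument \cite{bickel,tad,tsang21}. For any
$\delta\in\mathcal D$, the definition of $\mathcal D$ says that
$\mathcal D=\delta+(\mathcal T^\perp)^q$. All its elements therefore
have the same projection $\eff$, which is one of them. With
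$h=\delta-\eff\in(\mathcal T^\perp)^q$, we have
$\avg{\delta,\delta}=\avg{\eff,\eff}+\avg{h,h}$, and the Gram matrix
$\avg{h,h}\ge0$ vanishes only for $h=0$.
\end{proof}

Lemma~\ref{lem} and part (a) already give
$\mathsf E\ge\tilde{\mathsf H}/N$. For the Holevo bound we use an
inequality of Belavkin and Grishanin \cite{belavkin}, which is a case
of the triangle inequality. If $M\ge0$ is a complex matrix, then
$M^\top\ge0$, so
\begin{align}
\norm{\imag M}_1=\tfrac12\norm{M-M^\top}_1\le\trace M=\trace\real M .
\label{triangle}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Take $\delta$ from Lemma~\ref{lem} and apply Eq.~(\ref{triangle}) to
$M=\sqrt W[N\Sigma-\Gamma(\delta)]\sqrt W$. As $\Sigma$ is real,
\begin{align}
\norm{\sqrt W\imag\Gamma(\delta)\sqrt W}_1
\le N\mathsf E-\trace W\avg{\delta,\delta},
\end{align}
so $\mathsf X\le N\mathsf E$. Applied to
$M=\sqrt W\Gamma(\eff)\sqrt W$, the same inequality shows that the
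trace norm in Eq.~(\ref{X}) is at most $\tilde{\mathsf H}$ at
$\delta=\eff$, so $\mathsf X\le2\tilde{\mathsf H}$. That trace norm is
always nonnegative and vanishes for $q=1$, which gives the remaining
claims.
\end{proof}

\section{\label{sec_tangent}Tangent spaces}

\subsection{Arbitrary states}

For $v\in\mathcal Z$, define the density operator
\begin{align}
\rho_v\equiv\frac{(\psi+v/2)(\psi+v/2)^\dagger}{\norm{\psi+v/2}^2}
=\frac{\rho+Jv+vv^\dagger/4}{1+\norm v^2/4}.
\label{line}
\end{align}
Since $\norm{vv^\dagger}_1=\norm v^2$, it obeys
\begin{align}
\rho_v=\rho+Jv+O(\norm v^2)
\label{expand}
\end{align}
in trace norm as $v\to0$.

\begin{proof}[Proof of Theorem~\ref{thm}(c)]
By Eq.~(\ref{expand}), every $v\in\mathcal Z$ is the score of the
submodel $t\mapsto\rho_{tv}$.
\end{proof}

\subsection{Constrained states}

\begin{proof}[Proof of Theorem~\ref{thm}(d)]
By Eq.~(\ref{chain}), every score of $\mathbf G_\gamma$ is orthogonal
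to $R$. It remains to show that every $h\in\mathcal Z$ with
$\avg{R,h}=0$ is such a score. Put $g=\avg{R,R}^{-1}R$, so that
$\avg{R,g}$ is the identity matrix. The submodel
$(t,w)\mapsto\rho_{th+w^\top g}$ of $\mathbf G_0$ is real-analytic,
and Eq.~(\ref{chain}) gives
\begin{align}
\gamma[\rho_{th+w^\top g}]=w-e(t,w),
\label{root}
\end{align}
where $e$ is continuous near the origin and $e=o(|t|+|w|)$. For small
$t$, $e(t,\cdot)$ therefore maps the ball $|w|\le|t|$ of $\mathbb R^r$
continuously into itself. By Brouwer's theorem it has a fixed point
$w(t)=e(t,w(t))=o(t)$. The curve $t\mapsto\rho_{th+w(t)^\top g}$ lies
in $\mathbf G_\gamma$ by Eq.~(\ref{root}) and has the score $h$ by
Eq.~(\ref{expand}).
\end{proof}

This completes the proof of Theorem~\ref{thm}. The fixed-point step is
a known way to obtain an implicit function without continuous
differentiability \cite{halkin}. If the left side of Eq.~(\ref{root})
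is $C^k$ with $k\ge1$, the ordinary implicit function theorem can be
used instead, and it yields a $C^k$ curve.

\section{\label{sec_examples}Examples}

Take $q=1$ and $W=1$, and suppose that $\beta$ is a functional of the
state with a gradient $\delta\in\mathcal Z$, meaning that
$\partial\beta=\avg{S,\delta}$ for every submodel. For
$\mathbf G_\gamma$, Theorem~\ref{thm} gives
\begin{align}
N\mathsf E\ge\tilde{\mathsf H}=\mathsf X=\norm\delta^2
-\avg{R,\delta}^\top\avg{R,R}^{-1}\avg{R,\delta},
\label{explicit}
\end{align}
and for $\mathbf G_0$ the last term is absent.

The mean of a bounded observable $Y$ has $\delta=(Y-\beta)\psi$, which
yields Eq.~(\ref{mean}). The purity $\trace\rho^2$ has
$\delta=2(\rho-\beta)\psi$. The relative entropy
$\trace\rho(\ln\rho-\ln\tau)$ has $\delta=(\ln\rho-\ln\tau-\beta)\psi$
for finite-dimensional, full-rank $\rho$ and $\tau$. A known mean
$\trace\rho Z=\zeta$ of a bounded observable contributes the antiscore
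$R=(Z-\zeta)\psi$. These choices reproduce Eqs.~(2.1)--(2.4) of
Ref.~\cite{tad}. Appendix~\ref{app_unbounded} covers unbounded $Y$ and
$Z$.

Two auxiliary results of Ref.~\cite{tad} were not needed above but are
also immediate. The first is its Theorem~2, on a finite-dimensional
family whose derivatives $\partial_j\rho=JS_j$ span the traceless
Hermitian matrices. For any $v\in\mathcal Z$, $Jv$ is such a matrix,
so $v\in\spn\{S\}$ by Eq.~(\ref{kernel}). The second is the form of
the efficient influence for the submodels $\sigma^{\otimes N}$. Their
scores are $LS$, and $L/\sqrt N$ is an isometry on $\mathcal Z$. Hence
$L\eff/N$ is an influence in their tangent space, and their
generalized Helstrom bound is $\tilde{\mathsf H}/N$.

\section{Conclusion}

We have derived the quantum semiparametric bounds from two formulas.
Equation~(\ref{riesz}) replaces the construction of the error
operator, Holevo's real and complex covariance inequalities, and the
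comparison of one-copy and $N$-copy tangent spaces.
Equation~(\ref{line}) replaces the exponential family, the density
lemma, and the hyperbolic-tangent family. The argument makes no
distinction between finite and infinite dimensions, between full and
deficient rank, or between bounded and unbounded scores and
estimators.

The asymptotic attainability of the Holevo bound, which
Ref.~\cite{tad} quotes from the literature for finite dimensions, is a
separate matter and is not addressed here; see Refs.~\cite{dgg,zhou}.

\appendix

\section{\label{app_cont}Continuity of the constraint}

Consider a qubit with Bloch vector $x$ and true state $\rho=I/2$. Let
$\gamma=x_3$ if $x_3\ne0$ and $\gamma=|x|^2$ if $x_3=0$. Then
$\gamma=x_3+O(|x|^2)$, so $\gamma$ has a gradient at $\rho$ and obeys
Eq.~(\ref{chain}), with $R$ equal to the third Pauli matrix times
$\psi$. But $\mathbf G_\gamma=\{\rho\}$, so
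$\mathcal T^\perp=\mathcal Z$ has dimension three rather than one.
Differentiability at $\rho$ alone therefore does not imply
Theorem~\ref{thm}(d). In Ref.~\cite{tad}, the extra regularity enters
at Eq.~(5.13), where the remainder to be cancelled depends on the
correction being solved for.

\section{\label{app_unbounded}Means of unbounded observables}

The mean of an unbounded observable need not be defined, let alone
obey the chain rule, along every submodel. One must then restrict
$\mathcal F$, as in the classical theory \cite{bickel}. Parts (a) and
(b) of Theorem~\ref{thm} hold for any $\mathcal F$. The following
proposition shows that parts (c) and (d) need only a dense set of
directions; the case $r=0$ corresponds to $\mathbf G_0$.

\begin{proposition}
\label{prop}
Let $\mathcal V$ be a dense subspace of $\mathcal Z$, and let
$R\in\mathcal Z^r$ have an invertible $\avg{R,R}$. Suppose that, on
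each finite-dimensional subspace of $\mathcal V$, $\gamma[\rho_v]$ is
continuous near $0$ and equals $\avg{R,v}+o(\norm v)$. Suppose also
that all scores of $\mathcal F$ are orthogonal to $R$, and that
$\mathcal F$ contains every curve $\rho_{v(t)}$ in $\mathbf G_\gamma$
for which $v(t)=th+o(t)$ stays in such a subspace. Then
$\mathcal T^\perp=\spn\{R\}$.
\end{proposition}

\begin{proof}
The continuous map $v\mapsto\avg{R,v}$ takes $\mathcal Z$ onto
$\mathbb R^r$. It takes $\mathcal V$ onto a dense subspace of
$\mathbb R^r$, and hence onto $\mathbb R^r$. Choose
$g\in\mathcal V^r$ such that $\avg{R,g}$ is the identity. For
$v\in\mathcal V$, the proof of Theorem~\ref{thm}(d) applies to this
$g$ and to $h=v-\avg{R,v}^\top g\in\mathcal V$, and shows that
$h\in\mathcal T$. By continuity, $v-\avg{R,v}^\top g\in\mathcal T$ for
all $v\in\mathcal Z$. In particular, $\mathcal T$ contains every
$v\in\mathcal Z$ orthogonal to $R$. The reverse inclusion holds by
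assumption.
\end{proof}

Now let $\beta=\trace\rho Y$ and $\gamma_k=\trace\rho Z_k-\zeta_k$,
where $Y,Z_1,\dots,Z_r$ are self-adjoint, have finite second moments
in the true state, and share a dense domain. Put
$\delta=(Y-\beta)\psi$ and $R_k=(Z_k-\zeta_k)\psi$, and assume that
$\avg{R,R}$ is invertible. Let $\mathcal F$ consist of the submodels
of $\mathbf G_\gamma$ along which $\beta$ and $\gamma$ obey the chain
rule with these gradients.

Take $\mathcal V$ to be the set of $(b-\trace\rho b)\psi$, where $b$
is a finite-rank self-adjoint operator with range in the common
domain. To see that $\mathcal V$ is dense in $\mathcal Z$, let $\Pi_n$
project onto the first $n$ vectors of an orthonormal basis chosen in
that domain. Then $\Pi_nh\Pi_n\psi\to h\psi$ in $\mathcal K$ for every
bounded $h$, and subtracting the mean is continuous.

For $v\in\mathcal V$ and $a=\psi+v/2$, the operator $Ya$ is
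Hilbert-Schmidt, and
\begin{align}
\trace\rho_vY=\frac{(a|Ya)}{\norm a^2}
=\frac{\beta+\avg{\delta,v}+(v|Yv)/4}{1+\norm v^2/4}.
\end{align}
On a finite-dimensional subspace of $\mathcal V$, this is a smooth
function of $v$ with the differential $\avg{\delta,\cdot}$ at $0$. The
same calculation applies to each $Z_k$. The hypotheses of
Proposition~\ref{prop} are thus met, and Eqs.~(\ref{mean}) and
(\ref{explicit}) hold for these observables.

\end{document}
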